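# The Price of Priority in Networks Serving Heterogeneous Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask when delay-sensitive (inelastic) flows can have bounded delay at no cost to throughput-greedy (elastic) flows. We use the link-centric, strict-priority model of Li, Eryilmaz, Ying, and Shroff, with i.i.d. finite-valued arrivals, and we allow fading and interference. A network has *headroom* if some utility-optimal operating point leaves no link filled by inelastic traffic alone. With headroom, their algorithm, combined with max-weight scheduling, gives the inelastic backlog an exponential tail in the long run, uniformly as the utility loss $\epsilon$ tends to zero. It does so without ever observing that backlog. In a wired network without headroom, if a slot can be free of inelastic arrivals, no policy keeps the mean inelastic backlog bounded as $\epsilon\to0$. If such a network is nondegenerate, the least possible backlog is $(\kappa+o(1))\ln(1/\epsilon)$, and we identify $\kappa$. The positive result rests on a general inequality: in the long run, the queue vector of a max-weight algorithm with bounded increments satisfies an Azuma-type bound with absolute constants, at every load.**

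***Index Terms*—Delay, load balancing, max-weight, priority queues, utility maximization.**

## I. Introduction

Queue-length-based control maximizes network utility without knowledge of the traffic statistics [2], [3]. Its known drawback is delay: a parameter $K$ brings the utility within $O(1/K)$ of the optimum, while the queues grow to order $K$. Li, Eryilmaz, Ying, and Shroff [1] proposed to shield inelastic flows from these queues. Their algorithm gives inelastic packets strict priority and balances them over several routes to make room for elastic traffic. They prove stability and near-optimal utility, and leave delay to future work.

However, priority alone does not guarantee small delay. The routes of the inelastic packets, and in a wireless network their service opportunities, are driven by queues that consist mostly of elastic packets. Stability does not prevent such a controller from overloading or neglecting a link for long periods. It is also unclear whether any controller can reach the optimal utility with bounded inelastic delay.

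Earlier results do not settle these questions. Neely [4] obtained an order-optimal logarithmic tradeoff between utility and the delay of all packets. Huang and Neely [5] and Huang *et al.* [6] obtained $O(\log^2K)$ delay for all but a small fraction of packets, assuming a unique multiplier and a polyhedral dual. Heavy-traffic analyses [7], [8] control the deviation of max-weight queues from a fixed direction under a resource pooling condition. Closest to our main tool is the work of Sharifnassab, Tsitsiklis, and Golestani [9], who bound the distance between max-weight queues and their fluid model. Their bound holds for arbitrary arrival sequences, but its constant depends on the network.

Our contributions, all for i.i.d. finite-valued network states and long-run averages, are as follows.

- We prove that the increments of max-weight queues are sub-Gaussian, with constants that do not depend on the load, on $K$, or on the geometry of the capacity region (Proposition 1). We deduce that a constraint which holds with a margin near the optimum is met with bounded backlog, even though the algorithm ignores it (Proposition 2).
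- We prove that headroom makes the inelastic backlog of the algorithm of [1] bounded uniformly in $K$. As $K\to\infty$, it obeys a network version of Kingman's bound [10] (Proposition 3).
- For wired networks, we show that headroom is necessary if a slot can be free of inelastic arrivals. Without headroom, we find the exact asymptotic tradeoff of every nondegenerate wired network (Proposition 4).
- We extend the delay guarantee to uncontrolled low-priority traffic at any load, on links where that traffic has positive throughput. We also extend it to hop-by-hop forwarding with per-route regulators, when every optimal point has headroom (Propositions 5 and 6).

Section II gives the model, Section III the main results, and Section IV the extensions. Sections V and VI contain examples and concluding remarks.

## II. System Model and Objectives

The network has a finite set $\mathcal L$ of links. Time is slotted and traffic is divisible. A network state $\omega[t]$, i.i.d. on a finite set, is observed at the start of slot $t$. It determines the inelastic arrivals and a nonempty compact set $\mathcal S[t]\subset\mathbb R_+^{\mathcal L}$ from which the link rates $\mu[t]$ are chosen. Let $\Gamma=\mathbb E[\operatorname{conv}\mathcal S[t]]$ be the set of achievable mean rates. The network is *wired* if $\mathcal S[t]=\{c\}$ for a fixed vector $c$. For a link vector $\pi$ and a route $r$, write $\pi(r)=\sum_{l\in r}\pi_l$.

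*Inelastic Flow:* Flow $i$ receives $A_i[t]\le\hat A_i$ packets, with mean $a_i>0$. It splits them into amounts $x_i^{(r)}[t]\ge0$ over a finite set of routes $\mathcal R_i$. The total inelastic traffic assigned to link $l$ is $z_l[t]$.

*Elastic Flow:* Flow $e$ injects $x_e[t]\in[0,M]$ on a route $R_e$, where $M$ exceeds every link rate. Its utility function is $U_e$. The total elastic traffic assigned to link $l$ is $y_l[t]$.

*Assumption 1:* Each $U_e$ is increasing, strictly concave, and differentiable on $(0,\infty)$. We set $U_e(0)=U_e(0+)$, which may be $-\infty$.

*Assumption 2:* Some split of the rates $a_i$ and some $\mu\in\Gamma$ satisfy $z_l<\mu_l$ for all $l$.

*Queue Evolution:* The total backlog $p_l$ and, under strict priority, the inelastic backlog $b_l$ start at zero and evolve as

$$p_l[t+1]=(p_l[t]+z_l[t]+y_l[t]-\mu_l[t])^+,\qquad b_l[t+1]=(b_l[t]+z_l[t]-\mu_l[t])^+.\tag{1}$$

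This is the link-centric model of [1], and it is exact for single-hop routes. We add wireless links, but restrict the arrivals, which in [1] need only a finite second moment. From (1),

$$b_l[t]=\max_{0\le s\le t}\sum_{\tau=s}^{t-1}(z_l[\tau]-\mu_l[\tau])\le\max_{0\le s\le t}\Big\{p_l[t]-p_l[s]-\sum_{\tau=s}^{t-1}y_l[\tau]\Big\}.\tag{2}$$

We measure delay by backlog, as Little's law permits. We write

$$\overline{\mathbb E}\,Z=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,Z[t],$$

and define $\overline{\mathbb P}$ in the same way. The symbols $\mathbb E_t$ and $\mathbb P_t$ condition on the slots before $t$, and $\Delta Z[t]=Z[t+1]-Z[t]$. Norms are Euclidean. The letter $C$ denotes an absolute constant that may change from line to line.

**Fluid Network Optimization (FNO) Problem:**

$$\max\sum_eU_e(x_e)\quad\text{s.t.}\quad y+z\le\mu,\quad\mu\in\Gamma,\quad x\ge0,\quad\sum_rx_i^{(r)}=a_i\ \ \forall i.$$

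Let $U^*$ be its value. By strict concavity, all optimal solutions have the same elastic rates $x_e^*$ and elastic loads $y_l^*$.

*Definition 1 (Headroom):* The headroom $\eta\ge0$ is the largest value of $\min_l(\mu_l-z_l)$ over the optimal solutions of FNO.

*Definition 2 (Price of Priority):* $D^*(\epsilon)$ is the infimum of $\overline{\mathbb E}\sum_lb_l$ over causal policies that satisfy

$$\overline{\mathbb E}\|p\|<\infty,\qquad\liminf_{T\to\infty}\sum_eU_e\Big(\frac1T\sum_{t<T}\mathbb E\,x_e[t]\Big)\ge U^*-\epsilon.$$

Our objectives are to determine $D^*(\epsilon)$ as $\epsilon\to0$, and to bound the inelastic backlog of the following algorithm. On a wired network it is the algorithm of [1, Sec. III-B].

**Joint Algorithm with Parameter $K\ge1$:** Let $q_r[t]=\sum_{l\in r}p_l[t]$.

- *Congestion control:* $x_e[t]$ maximizes $KU_e(x)-q_{R_e}[t]x$ over $[0,M]$.
- *Load balancing:* $x_i^{(r)}[t+1]=(x_i^{(r)}[t]+\bar q_i[t]-q_r[t])^+$, where $\bar q_i[t]$ makes these amounts sum to $A_i[t+1]$. The split in slot $0$ is arbitrary.
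- *Scheduling:* $\mu[t]$ maximizes $\langle p[t],\mu\rangle$ over $\mathcal S[t]$, with arbitrary tie-breaking.

Let $S$ be the largest possible value of $\|z\|+\|y\|+\|\mu\|$ in a slot, and put

$$B=4S^2+2\sum_i\hat A_i^2.\tag{3}$$

## III. The Price of Priority

By (2), the inelastic backlog is large only if $p_l$ has recently risen faster than elastic traffic arrived. We therefore first bound the increments of $p$, in a general setting.

### A. Fluctuations Under Max-Weight Control

After seeing $\omega[t]$, a controller picks an action from a set that depends on $\omega[t]$. Each action has a reward $U$, uniformly bounded above, and an increment $v$ with $\|v\|^2\le B/4$. The queues start at zero and obey $p[t+1]=(p[t]+v[t])^+$.

A *rule* is a randomized map from states to actions with finite mean reward. Tildes denote means under a rule. We speak of a *max-weight system* if, for every $t$,

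$$\mathbb E_t\big[KU[t]-\langle p[t],v[t]\rangle\big]\ge\sup_{\text{rules}}\big\{K\tilde U-\langle p[t],\tilde v\rangle\big\}-B.\tag{4}$$

A *growth vector* is a vector $\bar v\ge0$ such that some rule has $\tilde v\le\bar v$ and every rule has $\langle\bar v,\tilde v\rangle\ge\|\bar v\|^2$. If some rule has $\tilde v\le0$, then $\bar v=0$ qualifies. If the sets of available pairs $(U,v)$ are compact, a growth vector exists at every load. It is the point of least norm in $\{w:w\ge\tilde v\text{ for some rule}\}$, which is familiar from fluid models of overload [11].

*Definition 3:* An adapted process $X$ is *$\sigma$-diffusive* if there is an integrable adapted process $W\ge0$ with $\overline{\mathbb E}\,W\le20$ such that, for all $t\ge0$, $k\ge1$, and $u>0$,

$$\mathbb P_t\Big(\max_{0\le j\le k}\|X[t+j]-X[t]\|\ge u\Big)\le W[t]\,e^{-u^2/(\sigma k)}.$$

*Proposition 1:* In a max-weight system with growth vector $\bar v$, the process $p[t]-t\bar v$ is $64B$-diffusive. In particular,

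$$\overline{\mathbb P}\Big(\max_{0\le j\le k}\|p[t+j]-p[t]-j\bar v\|\ge u\Big)\le20\exp\Big(-\frac{u^2}{64Bk}\Big).$$

*Proof:* See Appendix A. ∎

*Remark:* The proof compares the queue vector with its own earlier value, a device from last-iterate analyses of the subgradient method [12]. The other ingredient is an exponential moment of the dual gap, obtained from a Lyapunov function that uses all its level sets at once.

*Lemma 1:* If $X$ is $\sigma$-diffusive and $\zeta>0$, then

$$\overline{\mathbb E}\exp\Big(\frac\zeta{8\sigma}\max_{s\le t}\{\|X[t]-X[s]\|-\zeta(t-s)\}\Big)\le C,\tag{5}$$

$$\overline{\mathbb E}\sum_l\max_{s\le t}\{X_l[t]-X_l[s]-\zeta(t-s)\}\le C\,\frac\sigma\zeta\ln^2\Big(2+\frac\sigma{\zeta^2}\Big).\tag{6}$$

*Proof:* See Appendix B. ∎

The next result concerns a quantity $h$ that plays no part in the controller's decisions.

*Proposition 2:* Consider max-weight systems indexed by $K\ge1$, with the same states, actions, and $B$. Suppose that some rule has $\tilde v_l<0$ for all $l$, and let $U^*=\sup\{\tilde U:\tilde v\le0\}$. Let $h$ be a bounded function of the state and action. Suppose that, for some $\delta,\zeta>0$, every rule satisfies

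$$\tilde U\ge U^*-\delta\ \text{ and }\ \max_l\tilde v_l\le\delta\quad\Longrightarrow\quad\tilde h\le-\zeta.\tag{7}$$

Let $Y[t]=\max_{s\le t}\sum_{\tau=s}^{t-1}(h[\tau]+\zeta/4)$. Then $\sup_{K\ge K_0}\overline{\mathbb E}\,e^{\theta Y}<\infty$ for some $K_0$ and $\theta>0$.

*Proof:* See Appendix C. ∎

### B. Networks With Headroom

*Lemma 2:* The joint algorithm is a max-weight system with $U=\sum_eU_e(x_e)$, $v=z+y-\mu$, and $B$ given by (3).

*Proof:* The congestion controller and the scheduler are exact maximizers. If $x_i^{(r)}[t+1]>0$, then every $r'\in\mathcal R_i$ satisfies

$$q_r[t]-q_{r'}[t]\le x_i^{(r)}[t]-x_i^{(r)}[t+1]+x_i^{(r')}[t+1]-x_i^{(r')}[t]\le2\hat A_i.$$

Hence $\langle p[t],z[t+1]-z'\rangle\le2\sum_i\hat A_i^2$ for the load $z'$ of any other split of the same arrivals. Replacing $p[t]$ by $p[t+1]$ adds at most $2S^2$. In slot $0$ every split is optimal, since $p[0]=0$. ∎

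*Proposition 3:* Under Assumptions 1 and 2, let $\eta>0$. The joint algorithm meets the requirements of Definition 2 with $\epsilon=2B/K$, and there is a $\theta>0$, depending on the network, such that

$$\sup_{K\ge1}\overline{\mathbb E}\exp\Big(\theta\sum_lb_l\Big)<\infty.\tag{8}$$

In particular, $D^*(\epsilon)$ is bounded. Moreover, for all $u\ge0$,

$$\limsup_{K\to\infty}\overline{\mathbb P}\Big(\max_lb_l>u\Big)\le Ce^{-\eta u/(CB)},\tag{9}$$

$$\limsup_{K\to\infty}\overline{\mathbb E}\sum_lb_l\le C\,\frac B\eta\ln^2\Big(2+\frac B{\eta^2}\Big).\tag{10}$$

*Proof:* See Appendix D. ∎

*Remark:* A controller that knew the statistics could freeze an optimal split and schedule, and Kingman's bound would then give an inelastic backlog of order $B/\eta$. The joint algorithm matches this bound up to logarithms, although it neither knows the statistics nor sees $b$. If $B=O(|\mathcal L|)$ and $\eta$ is fixed, (10) is $O(\ln^2|\mathcal L|)$ per link.

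### C. Wired Networks Without Headroom

Call a link of a wired network *exposed* if $z_l=c_l$ in every optimal solution of FNO, and let $\mathcal E$ be the set of exposed links. Averaging optimal solutions shows that $\eta=0$ exactly when $\mathcal E\ne\emptyset$.

Let $\alpha$ be a multiplier vector for the capacity constraints. The *cheapest routes* $\mathcal R_i^*$ of flow $i$ are those that minimize $\alpha(r)$.

*Assumption 3 (Nondegeneracy):* The multiplier $\alpha$ is unique, and some optimal solution is strictly complementary. That is, every saturated link has $\alpha_l>0$, every cheapest route has positive rate, and $x_e^*=0$ implies $U_e'(0)<\alpha(R_e)$.

For $\pi\in\mathbb R^{\mathcal E}$, extended by zero to the other links, define

$$\Lambda(\pi)=\ln\mathbb E\exp\Big(\langle\pi,c\rangle-\sum_iA_i\max_{r\in\mathcal R_i^*}\pi(r)\Big),$$

$$\kappa=\inf\Big\{\sum_{l\in\mathcal E}\beta_l:\ \beta\ge0,\ \ \langle\pi,\beta\rangle\ge1\text{ for all }\pi\ge0\text{ with }\Lambda(\pi)>0\Big\}.\tag{11}$$

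*Proposition 4:* Consider a wired network that satisfies Assumptions 1 and 2, with $\eta=0$ and $\mathbb P(A_i=0\text{ for all }i)>0$.

(a) $D^*(\epsilon)\to\infty$ as $\epsilon\to0$.

(b) If Assumption 3 also holds, then $0<\kappa<\infty$ and

$$\lim_{\epsilon\to0}\frac{D^*(\epsilon)}{\ln(1/\epsilon)}=\kappa.$$

*Proof:* See Appendix E. ∎

*Remark:* An exposed link must hold a reserve of inelastic packets so that it rarely idles, and (11) is the smallest adequate reserve. The policy that attains $\kappa$ uses the statistics. It draws on Neely's idea of steering queues toward a logarithmic level [4], and on the use of Lyapunov functions to attain optimal large-deviation exponents [13].

## IV. Extensions of the Delay Guarantee

### A. Uncontrolled Low-Priority Traffic

Suppose that the elastic sources ignore congestion, so that $x_e[t]$ is a function of $\omega[t]$. Keep the load balancer and the scheduler, set the rewards to zero, and drop Assumptions 1 and 2. The load may now lie on or beyond the boundary of the capacity region. Let $\bar v$ be the growth vector, and put $m_l=\mathbb E\,y_l-\bar v_l$.

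*Proposition 5:* For every $\zeta>0$, the links with $m_l\ge\zeta$ satisfy

$$\overline{\mathbb E}\exp\Big(\frac\zeta{CB}\max_{l:m_l\ge\zeta}b_l\Big)\le C,\qquad\overline{\mathbb E}\sum_{l:m_l\ge\zeta}b_l\le C\,\frac B\zeta\ln^2\Big(2+\frac B{\zeta^2}\Big).$$

If instead $m_l<0$, then $\mathbb E\,b_l[t]$ grows linearly.

*Proof:* Lemma 2 still applies. By Proposition 1 and the closure properties in Appendix A, the process $X[t]=p[t]-t\bar v-\sum_{s<t}(y[s]-\mathbb E\,y)$ is $CB$-diffusive. By (2), $b_l[t]\le\max_s\{X_l[t]-X_l[s]-m_l(t-s)\}$. Lemma 1 gives both bounds.

Summing the $k$-slot increments of $p$ over $t<T$ gives $\limsup_T\mathbb E\|p[T]/T-\bar v\|\le C\sqrt{B/k}$ for every $k$. Thus $\mathbb E\,p[T]/T\to\bar v$. The last claim follows from $b_l[t]\ge p_l[t]-\sum_{s<t}y_l[s]$. ∎

When positive, $m_l$ is the throughput of the low-priority traffic on link $l$. That throughput thus acts as spare capacity for the priority traffic, even while the total backlog diverges.

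### B. Hop-by-Hop Forwarding

Return to the joint algorithm, and let real packets cross at most one link per slot. Injections are announced to the links, which keep $p$ and $b$ as counters obeying (1). As suggested in [1], we use per-route regulators in the spirit of [14].

Let $I_l[t]=(\mu_l[t]-b_l[t]-z_l[t])^+$, and let $R$ be the number of inelastic routes. Link $l$ records which route each unit of $b_l$ came from. It offers each of its inelastic routes the service that route receives in the counter $b_l$, plus $I_l[t]/R$. Any remaining capacity goes first to waiting inelastic packets. The rest serves a FIFO list of the announced elastic injections, and each elastic flow may transmit the amount served from its entries.

*Proposition 6:* Under Assumptions 1 and 2, suppose that every optimal solution of FNO has $z_l<\mu_l$ for all $l$. This holds, for example, if $y_l^*>0$ for all $l$. Let $N[t]$ be the total real inelastic backlog. Then $\sup_{K\ge K_0}\overline{\mathbb E}\,e^{\theta N}<\infty$ for some $K_0$ and $\theta>0$. For each such $K$, the mean real elastic backlog is $O(\sqrt t)$, so the injected elastic rates are delivered.

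*Proof:* See Appendix F. ∎

## V. Examples

### A. Sharpness of the Backlog Bound

Take $L$ disjoint links of capacity one. Each carries an elastic flow with logarithmic utility, and an inelastic flow with arrivals in $\{0,2\}$ and mean $1-\eta$, where $0<\eta\le1/2$. With $M=2$, the headroom is $\eta$ and $B=\Theta(L)$. Under every policy, $b_l$ is a reflected simple random walk with stationary mean $(1-\eta)/(2\eta)$. Hence (10) is tight up to its logarithmic factor.

### B. Exposed Parallel Links

An inelastic flow receives two packets with probability $\rho\in(1/2,1)$ and none otherwise. It may use $m$ parallel links of capacity $1/m$. It may also use a link of capacity two, which it shares with an elastic flow of logarithmic utility.

The small links are exposed, and Assumption 3 holds with $\alpha_l=1/(3-2\rho)$ on all links. For $\pi\ge0$ with average entry $\bar\pi$,

$$\Lambda(\pi)=\bar\pi+\ln\big(1-\rho+\rho e^{-2\max_l\pi_l}\big)\le\Lambda(\bar\pi\mathbf 1).$$

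The right side is positive exactly when $\bar\pi>\ln\frac\rho{1-\rho}$. Therefore, for every $m$,

$$D^*(\epsilon)\sim\frac{\ln(1/\epsilon)}{\ln(\rho/(1-\rho))}.$$

If each small link also carries an elastic flow of logarithmic utility, however small its weight, the headroom becomes positive and $D^*(\epsilon)$ is bounded.

## VI. Conclusion

With headroom, the long queues of max-weight control are borne by the elastic class alone, and the inelastic backlog stays bounded as the utility approaches its optimum. Without headroom, Proposition 4 gives the exact logarithmic price of low delay in nondegenerate wired networks.

Several questions remain open. 1) We do not give the growth rate of $D^*(\epsilon)$ for degenerate networks, or treat wireless networks without headroom. 2) Our bounds do not cover the initial transient, or unbounded or correlated arrivals. 3) We do not know whether the logarithmic factor in (10) can be removed.

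## Appendix A: Proof of Proposition 1

For $p\ge0$, let $g(p)=\sup_{\text{rules}}\{K\tilde U-\langle p,\tilde v-\bar v\rangle\}$. By Cauchy–Schwarz, $\|\bar v\|^2\le B/4$. So $\|v-\bar v\|^2\le B$, and $g$ is $\sqrt B$-Lipschitz. The two defining properties of $\bar v$ show that $g$ is bounded below and that $g(p+\bar v)\le g(p)$. Put $F=g-\inf g$ and $F_t=F(p[t])$.

Let $w\ge0$ be determined by the past. Given the past, the decision in slot $t$ is a rule, so $\mathbb E_t[KU[t]-\langle w,v[t]-\bar v\rangle]\le g(w)$. Combining this with (4) gives

$$\mathbb E_t\langle p[t]-w,v[t]-\bar v\rangle\le F(w)-F_t+B.$$

Projection onto the orthant is nonexpansive. Hence $\|\Delta p[t]-\bar v\|^2\le B$, and

$$\mathbb E_t\|p[t+1]-w-\bar v\|^2\le\|p[t]-w\|^2+2(F(w)-F_t)+3B.\tag{12}$$

*Step 1: The dual gap.* For $u\ge B$, let $D_u(p)$ be the squared distance from $p$ to the nonempty closed set $\{F\le u\}$. Translation by $\bar v$ maps this set into itself. We claim that

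$$\mathbb E_tD_u(p[t+1])-D_u(p[t])\le-2(F_t-u)^++3B\,\mathbf 1\{F_t>u-B\}.\tag{13}$$

If $F_t>u$, apply (12) with $w$ the nearest point of the set. If $F_t\le u$, then $p[t]+\bar v$ lies in the set, so $D_u(p[t+1])\le B$. If $F_t\le u-B$, the Lipschitz bound gives $F_{t+1}\le u$, so $D_u(p[t+1])=0$. This proves (13).

Let $\lambda=1/(8B)$ and $\Phi(p)=\int_B^\infty e^{\lambda u}D_u(p)\,du$. The integral is finite because its integrand vanishes for $u\ge F(p)$. Since $\int_0^2se^{-s}ds>1/2$,

$$2\int_B^\infty e^{\lambda u}(F_t-u)^+du\ge\lambda^{-2}\big(e^{\lambda F_t}-e^{17/8}\big).$$

Indeed, the right side is nonpositive unless $F_t\ge B+2/\lambda$, in which case we integrate over $[F_t-2/\lambda,F_t]$. The last term of (13) integrates to at most $3Be^{\lambda(F_t+B)}/\lambda\le\frac12\lambda^{-2}e^{\lambda F_t}$. Thus

$$\mathbb E_t\Phi(p[t+1])-\Phi(p[t])\le\lambda^{-2}\big(e^{17/8}-\tfrac12e^{\lambda F_t}\big).$$

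Summing over $t$, we find that

$$W[t]:=\exp\Big(\frac18+\frac{F_t}{8B}\Big)\quad\text{satisfies}\quad\overline{\mathbb E}\,W\le2e^{9/4}<20.\tag{14}$$

*Step 2: The increments.* Fix $t,k,u$ and put $d_j=p[t+j]-p[t]-j\bar v$. Apply (12) in slot $t+j$ with $w=p[t]+j\bar v$. Since $F(w)\le F_t$ and $F_{t+j}\ge0$,

$$\mathbb E_{t+j}\|d_{j+1}\|^2\le\|d_j\|^2+2F_t+3B.$$

Let $\psi_j=(9u^2/16+\|d_j\|^2)^{1/2}$. Its increments lie in $[-\sqrt B,\sqrt B]$. By concavity of the square root, their conditional means are at most $2(2F_t+3B)/(3u)$. Also, $\|d_j\|\ge u$ implies $\psi_j-\psi_0\ge u/2$.

Suppose that $3u^2\ge8k(2F_t+3B)$. Then the conditional means sum to at most $u/4$ over $k$ steps, so the martingale part of $\psi$ must reach $u/4$. By the maximal Azuma–Hoeffding inequality, this has probability at most $e^{-u^2/(32Bk)}$. In the opposite case, $W[t]e^{-u^2/(64Bk)}\ge1$. In both cases Definition 3 holds with $\sigma=64B$. ∎

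We also record three closure properties.

- A vector martingale with increments of norm at most $\sqrt B$ is $64B$-diffusive, by Step 2 with $F=0$.
- A $G$-Lipschitz function of a $\sigma$-diffusive process is $G^2\sigma$-diffusive.
- A sum of two $\sigma$-diffusive processes is $8\sigma$-diffusive. This follows from a union bound and $\min(1,x)\le\sqrt x$, with weight $\sqrt{W+W'}$.

## Appendix B: Proof of Lemma 1

The averages $\frac1T\sum_{t<T}\mathbb E\,W[(t-k)^+]$ are bounded uniformly in $T$ and $k$. By the reverse Fatou lemma, we may therefore bound $\overline{\mathbb E}$ term by term in the sums and integrals below.

If $k=2^j$ and $k/2<t-s\le k$, then $\|X[t]-X[s]\|$ is at most twice the largest displacement in the $k$ slots after $(t-k)^+$. So the maximum in (5) exceeds $u$ with long-run probability at most

$$20\sum_{k=2^j}e^{-(u+\zeta k/2)^2/(4\sigma k)}=20\,e^{-\zeta u/(4\sigma)}\sum_{k=2^j}e^{-u^2/(4\sigma k)-\zeta^2k/(16\sigma)}.$$

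For $u\ge\sigma/\zeta$, the terms of the last sum are at most $e^{-1/(4x)-x/16}$, where $x=\zeta^2k/\sigma$ doubles from term to term. That sum is at most $C$. Integrating the tail proves (5).

For (6), let $J\ge1$ be the least integer with $2^J\ge(\sigma/\zeta^2)^2$. First take $k=t-s<2^J$. The binary expansion of $k$ cuts $[s,t]$ into at most one interval of each length $2^j$, $j<J$. Placing the longer intervals nearer to $t$, each starts at $t-m2^j$ for some integer $m\ge1$ with $m2^j\le k$. Hence

$$X_l[t]-X_l[s]-\zeta k\le\sum_{j<J}\ \sum_{1\le m\le t/2^j}\Big(X_l[t-(m-1)2^j]-X_l[t-m2^j]-\frac{\zeta m2^j}J\Big)^+.$$

When we sum over $t$, each increment occurs at most once for each $m$, and $\sum_{m\ge1}(x-\lambda m)^+\le x^2/(2\lambda)$. These windows therefore contribute at most

$$\sum_{j<J}\frac J{\zeta2^{j+1}}\,\overline{\mathbb E}\|X[t+2^j]-X[t]\|^2\le10J^2\sigma/\zeta.$$

For $k\ge2^J$, use $\sum_l(x_l-\zeta k)^+\le\|x\|^6/(\zeta k)^5$. The long-run sixth moment of a $k$-slot increment is at most $C\sigma^3k^3$. So these windows contribute at most $C\sigma^3/(\zeta^52^J)\le C\sigma/\zeta$. ∎

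## Appendix C: Proof of Proposition 2

The constants $C_1,C_2$ below do not depend on $K$. We have $\bar v=0$, and the triples $(\tilde U,\tilde v,\tilde h)$ form a convex set. By Slater's condition, some $\alpha\ge0$ satisfies $\tilde U-\langle\alpha,\tilde v\rangle\le U^*$ for every rule. Hence $\inf g=g(K\alpha)=KU^*$. Using the strictly feasible rule in the definition of $g$ gives

$$\|p\|\le C_1(K+F(p)),\qquad\psi(p):=\big(K^2+\|p-K\alpha\|^2\big)^{1/2}\le C_1(K+F(p)).\tag{15}$$

Define $\ell_t=U^*-\mathbb E_t[U[t]-\langle\alpha,\Delta p[t]\rangle]$. It is nonnegative, because $\Delta p\ge v$. Also $\langle p,\Delta p-v\rangle\le\|v\|^2$, because $\Delta p_l>v_l$ only when $p_l<|v_l|$. Together with (4), this yields

$$\mathbb E_t\Big[\langle p[t]-K\alpha,\Delta p[t]\rangle+\tfrac12\|\Delta p[t]\|^2\Big]\le-K\ell_t-F_t+2B.$$

Divide by $\psi(p[t])\ge K$, and use concavity of the square root and (15):

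$$\mathbb E_t\Delta\psi\le-\min(\ell_t,1)/C_1+2B/K.\tag{16}$$

Next, let $(\lambda_0,\lambda)\ge0$ range over the compact convex set where $\lambda_0+\sum_l\lambda_l\le(\sup|h|+\zeta)/\delta$. For each rule, some point of this set satisfies

$$\tilde h-\lambda_0(U^*-\tilde U)-\langle\lambda,\tilde v\rangle\le-\zeta.$$

Indeed, take zero if the premise of (7) holds, and otherwise put the full weight on a violated inequality. The left side is affine in each of its two arguments. By the minimax theorem, a single point $(\lambda_0,\lambda)$ works for all rules. Applying it to slot $t$ gives

$$\mathbb E_t\big[h[t]-\langle\lambda-\lambda_0\alpha,\Delta p[t]\rangle\big]\le-\zeta+\lambda_0\ell_t.$$

The left side is bounded, so we may replace $\lambda_0\ell_t$ by $C_2\min(\ell_t,1)$.

Put $\phi(p)=C_1C_2\psi(p)-\langle\lambda-\lambda_0\alpha,p\rangle$. Its Lipschitz constant is bounded uniformly in $K$. By (16), for all large $K$,

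$$\mathbb E_t[h[t]+\Delta\phi]\le-\zeta/2.$$

Let $X[t]$ be the martingale part of $\sum_{\tau<t}(h[\tau]+\Delta\phi[\tau])$, minus $\phi(p[t])$. Then

$$Y[t]\le\max_{s\le t}\{X[t]-X[s]-\zeta(t-s)/4\}.$$

By Proposition 1 and the closure properties, $X$ is $\sigma$-diffusive with $\sigma$ independent of $K$. Now apply (5). ∎

## Appendix D: Proof of Proposition 3

Assumption 2, with small positive elastic rates, gives a strictly feasible rule. By Jensen's inequality, the value $U^*$ in Proposition 2 is the value of FNO. Stability follows from (14) and (15). By (4),

$$\tfrac12\mathbb E_t\Delta\|p\|^2\le K(\mathbb E_tU[t]-U^*)+2B.$$

Summation and Jensen's inequality give the utility bound.

As $\delta\to0$, the mean rates of rules satisfying the premise of (7) accumulate only at optimal solutions of FNO, by compactness. Consequently,

$$\text{(7) holds for }h=z_l-\mu_l\text{ if all optimal solutions have }z_l-\mu_l<-\zeta.\tag{17}$$

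Fix an optimal solution with $\mu_l^*-z_l^*\ge\eta$ for all $l$. Let $\mathcal L_1=\{l:y_l^*>\eta/2\}$ and $\mathcal L_0=\mathcal L\setminus\mathcal L_1$. The rule that realizes this solution shows that $F(p)\ge\langle p,\mu^*-z^*-y^*\rangle$. Since $b\le p$,

$$\sum_{l\in\mathcal L_0}b_l[t]\le2F_t/\eta.\tag{18}$$

For $l\in\mathcal L_1$, (17) applies with $\zeta=\eta/2$. Proposition 2 then gives processes $Y_l\ge b_l$ with exponential moments bounded uniformly over $K\ge K_0$. For $K<K_0$, use $b\le p$ and (15). With (14), (18), and Hölder's inequality, this proves (8).

For the limits, choose $\gamma\in(0,1)$ with $\gamma y_l^*\ge\eta/2$ on $\mathcal L_1$. Call slot $t$ *bad* if $x_e[t]<\gamma x_e^*$ for some $e$. Let $\varphi_e(x)=KU_e(x)-q_{R_e}[t]x$. The rule that combines the rates $x_e[t]$ with the optimal split and schedule shows that

$$F_t\ge\sum_e\big[\varphi_e(x_e[t])-\varphi_e(x_e^*)\big],$$

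and every term is nonnegative.

Suppose that $x_e[t]<x':=\gamma x_e^*$, and let $x''=(x'+x_e^*)/2$. The function $\varphi_e$ decreases to the right of $x_e[t]$, so its term is at least

$$2\varphi_e(x'')-\varphi_e(x')-\varphi_e(x_e^*)=K\big[2U_e(x'')-U_e(x')-U_e(x_e^*)\big].$$

This is a fixed positive multiple of $K$. By (14), $\overline{\mathbb P}(\text{bad})\to0$ as $K\to\infty$.

For $l\in\mathcal L_1$, put $\hat b_l[t]=\max_{s\le t}\{p_l[t]-p_l[s]-\eta(t-s)/2\}$. Consider a window that attains the first maximum in (2). If its length is at least $k$, then $Y_l[t]\ge\eta k/8$. If it contains no bad slot, then $b_l[t]\le\hat b_l[t]$. Thus

$$\overline{\mathbb P}(b_l>\hat b_l)\le\overline{\mathbb P}(Y_l\ge\eta k/8)+k\,\overline{\mathbb P}(\text{bad}).$$

Letting $K\to\infty$ and then $k\to\infty$ shows that the left side tends to zero. By (8) and Cauchy–Schwarz, $\overline{\mathbb E}(b_l-\hat b_l)^+\to0$ as well. Apply Lemma 1 with $X=p$, $\sigma=64B$, and $\zeta=\eta/2$. Together with (14) and (18), this proves (9) and (10). ∎

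## Appendix E: Proof of Proposition 4

Constants implied by $O(\cdot)$ do not depend on $\epsilon$. Recall that $I_l[t]=(c_l-b_l[t]-z_l[t])^+$, so that $\Delta b_l=z_l-c_l+I_l$.

Consider any policy allowed by Definition 2. Stability and bounded increments give $\mathbb E\|p[T]\|=o(T)$. So every limit point $\bar x$ of the time-averaged mean rates is feasible for FNO and has utility at least $U^*-\epsilon$. Along the same subsequence, the mean of $I_l$ averages to $c_l-\bar z_l$.

### A. Divergence

Fix $l\in\mathcal E$. By compactness, $\overline{\mathbb E}\,I_l\to0$ as $\epsilon\to0$, uniformly over policies. Suppose that $b_l[t]\le n$ and that the next $k=\lceil n/c_l\rceil+1$ slots have no inelastic arrivals. Then $I_l=c_l$ in the last of them. Hence

$$c_l\,\mathbb P(A=0)^k\,\overline{\mathbb P}(b_l\le n)\le\overline{\mathbb E}\,I_l.$$

So $\overline{\mathbb P}(b_l\le n)\to0$ for every $n$, which proves (a).

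### B. Lower Bound

The optimality conditions of FNO and concavity give

$$\epsilon\ge\langle\alpha,c-\bar y-\bar z\rangle+\sum_{i,r}\Big(\alpha(r)-\min_{r'\in\mathcal R_i}\alpha(r')\Big)\bar x_i^{(r)}+\sum_{e:x_e^*=0}\big(\alpha(R_e)-U_e'(0)\big)\bar x_e.$$

All terms are nonnegative. Exposed links have $\alpha_l>0$, and the elastic flows that cross them have $x_e^*=0$. Let $w[t]$ be $\sum_{l\in\mathcal E}I_l[t]$ plus the inelastic traffic sent on routes that are not cheapest. Assumption 3 now gives $\overline{\mathbb E}\,w=O(\epsilon)$.

Fix $\pi\ge0$ with $\Lambda(\pi)>0$, and let $Z[t]=\langle\pi,c\rangle-\sum_iA_i[t]\max_{r\in\mathcal R_i^*}\pi(r)$. These variables are bounded and i.i.d., and

$$\langle\pi,\Delta b[t]\rangle\le-Z[t]+w[t]\sum_l\pi_l.\tag{19}$$

Tilt the law of $Z$ by the density $e^{Z-\Lambda(\pi)}$. The tilted mean $m$ is positive, because $s\mapsto\Lambda(s\pi)$ is convex, vanishes at $0$, and is positive at $1$. For large $n$, the tilted partial sums pass $n$ within $k=\lceil2n/m\rceil$ steps with probability at least $1/2$. Changing measure at the passage time, the original probability is at least $e^{-n-O(1)}$.

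If $\langle\pi,b[t]\rangle\le n-1$ and such a passage follows, then (19) and $b\ge0$ force $\sum_{\tau=t}^{t+k-1}w[\tau]\ge1/\sum_l\pi_l$. Therefore

$$\overline{\mathbb P}(\langle\pi,b\rangle\le n-1)=O(ne^n\epsilon).$$

This tends to zero for $n=(1-\delta)\ln(1/\epsilon)$ and any $\delta\in(0,1)$.

Let $\bar b_\epsilon$ be a limit point of the time averages of $\mathbb E\,b[t]$. Every finite limit point $\beta$ of $\bar b_\epsilon/\ln(1/\epsilon)$ satisfies $\langle\pi,\beta\rangle\ge1$ for all $\pi$ as above. Hence $\liminf D^*(\epsilon)/\ln(1/\epsilon)\ge\kappa$. Finally, $\kappa>0$, because $\Lambda(\pi)\ge\langle\pi,c\rangle+\ln\mathbb P(A=0)$ is positive for large $\pi$.

### C. Upper Bound

*Step 1: Coordinates.* By averaging, choose an optimal split $x^*$ that is positive on all cheapest routes and has $z_l^*<c_l$ outside $\mathcal E$. Let $\mathcal W$ be the space of signed splits on cheapest routes that sum to zero for each flow.

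The load map $z_{\mathcal E}:\mathcal W\to\mathbb R^{\mathcal E}$ is onto. Otherwise some nonzero $\pi\in\mathbb R^{\mathcal E}$ would give the same value $\pi(r)$ to all cheapest routes of each flow. By strict complementarity, $\alpha+s\pi$ would then be a multiplier for small $s$, contradicting uniqueness. Complete this map to a linear isomorphism $(z_{\mathcal E},Q)$ from $\mathcal W$ to $\mathbb R^{\mathcal E}\times\mathbb R^{d_0}$, and let $J$ be its inverse.

Our policy uses only cheapest routes. Let $x^\circ[t]$ be the proportional split, with entries $A_i[t]x_i^{*(r)}/a_i$. For a split $x$ of the current arrivals, put

$$d(x)=\big(c_{\mathcal E}-z_{\mathcal E}(x),\,-Q(x-x^\circ)\big),\qquad\hat\Lambda(\pi)=\ln\mathbb E\exp\big(\min_x\langle\pi,d(x)\rangle\big).$$

The function $\hat\Lambda$ is continuous and agrees with $\Lambda$ on $\mathbb R^{\mathcal E}\times\{0\}$. Splitting in proportion to $x^*+x'$, for small $x'\in\mathcal W$, gives $\mathbb E\,d=-J^{-1}x'$. Thus $\mathbb E\min_x\langle\pi,d(x)\rangle$ is at most a negative constant times $\|\pi\|$. It follows that $\hat\Lambda<0$ in a punctured neighborhood of zero. In particular, $\kappa<\infty$.

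*Step 2: The policy.* Fix $\delta\in(0,1)$ and a strictly positive $\beta$ that is feasible in (11). Let

$$P_0=\{\pi\in\mathbb R_+^{\mathcal E}:\langle\pi,\beta\rangle\le1-\delta\}\times\{0\}.$$

For $\pi\in P_0\setminus\{0\}$, the convex function $s\mapsto\hat\Lambda(s\pi)$ is negative for small $s>0$ and nonpositive at some $s>1$. So $\hat\Lambda(\pi)<0$. The open set $\{\hat\Lambda<0\}\cup\{0\}$ therefore contains the closed $\varrho$-neighborhood $P$ of $P_0$, for some $\varrho>0$. By compactness, $\hat\Lambda\le-2\gamma<0$ on $\{\pi\in P:\|\pi\|\ge\varrho\}$.

For a constant $\Theta>0$, define

$$G(\xi)=\max_{\pi\in P}\{\langle\pi,\xi\rangle-\Theta\|\pi\|^2/2\}.$$

This function is convex and Lipschitz. Its gradient is the projection of $\xi/\Theta$ onto $P$, and is $1/\Theta$-Lipschitz. The gradient has norm at least $\varrho$ when $\|\xi\|\ge\varrho\Theta$. Since $P$ is closed under setting a coordinate to zero, $\partial_lG(\xi)\ge0$ whenever $\xi_l\ge0$.

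Put $n=\ln(1/\epsilon)/(1-\delta)$ and

$$\xi[t]=\Big(n\beta-b_{\mathcal E}[t],\,-\sum_{s<t}Q(x[s]-x^\circ[s])\Big).$$

In slot $t$, choose the split that minimizes $\langle\nabla G(\xi[t]),d(x)\rangle$.

*Step 3: Exposed links.* We have $\Delta\xi=d-(I_{\mathcal E},0)$. If $I_l[t]>0$, then $\xi_l[t+1]=n\beta_l>0$. Convexity and the sign of $\partial_lG$ therefore give

$$G(\xi[t+1])\le G(\xi[t]+d)\le G(\xi[t])+\langle\nabla G(\xi[t]),d\rangle+\|d\|^2/(2\Theta).$$

Fix $\Theta$ so that the last term is at most $\gamma$. Then $V[t]=e^{G(\xi[t])}$ satisfies

$$\mathbb E_tV[t+1]\le e^{-\gamma}V[t]+O(1),\qquad\text{so}\qquad\overline{\mathbb E}\,V=O(1).\tag{20}$$

Since $G(\xi)\ge\varrho\|\xi\|-O(1)$, we get $\overline{\mathbb E}\|\xi\|^2=O(1)$. Hence $\overline{\mathbb E}\sum_{l\in\mathcal E}b_l\le n\sum_l\beta_l+O(1)$.

*Step 4: The other links.* For $l\in\mathcal E$ we also have $G(\xi)\ge(1-\delta)\xi_l/\beta_l-O(1)$. If $I_l[t]>0$, then $b_l[t]\le c_l$, so $\epsilon V[t]$ is bounded away from zero. Thus $\|I_{\mathcal E}\|=O(\epsilon V/(1+\epsilon V))$.

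The function $\chi=\ln(1+\epsilon V)$ is Lipschitz in $\xi$, uniformly in $\epsilon$. By (20) and concavity of the logarithm,

$$\mathbb E_t\Delta\chi\le O(\epsilon)-(1-e^{-\gamma})\frac{\epsilon V[t]}{1+\epsilon V[t]}.$$

Moreover, $\mathbb E_t(x[t]-x^*)=-J\,\mathbb E_t[\Delta\xi+(I_{\mathcal E},0)]$. So, for a large constant $C_3$, the function $\phi_l=z_l(J\xi)+C_3\chi$ satisfies

$$\mathbb E_t\big[z_l[t]-z_l^*+\Delta\phi_l\big]\le O(\epsilon).\tag{21}$$

It has bounded increments, and $\overline{\mathbb E}\,\phi_l^2=O(1)$.

Suppose that a bounded process $h$ satisfies $\mathbb E_t[h+\Delta\phi_l]\le-2\zeta<0$. Let $X$ be the martingale part of $\sum(h+\Delta\phi_l)$. Then

$$\max_{s\le t}\sum_{\tau=s}^{t-1}h[\tau]\le\max_{s\le t}\{X[t]-X[s]-\zeta(t-s)\}+|\phi_l[t]|+\sum_{s\le t}\big(|\phi_l[s]|-\zeta(t-s)\big)^+.$$

By (5) and the second-moment bound on $\phi_l$, the right side has long-run mean $O(1+1/\zeta)$.

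For $l\notin\mathcal E$, take $h=z_l-c_l$. By (21) and $z_l^*<c_l$, we obtain $\overline{\mathbb E}\,b_l=O(1)$ for small $\epsilon$.

Let each elastic flow inject at the constant rate $(1-C_4\epsilon)x_e^*$, with $C_4$ large. If $y_l^*>0$, the choice $h=z_l+y_l-c_l$ shows that $\overline{\mathbb E}\,p_l<\infty$. If $y_l^*=0$, then $p_l=b_l$. The utility loss is at most $C_5\epsilon$ for a constant $C_5$. Therefore

$$D^*(C_5\epsilon)\le\frac{\ln(1/\epsilon)}{1-\delta}\sum_l\beta_l+O(1).$$

Divide by $\ln(1/\epsilon)$ and let $\epsilon\to0$. Then let $\delta\to0$ and $\sum_l\beta_l\to\kappa$. ∎

## Appendix F: Proof of Proposition 6

By compactness, (17), and Proposition 2, there is a $\zeta>0$ such that each $Y_l[t]=\max_{s\le t}\sum_{\tau=s}^{t-1}(z_l[\tau]-\mu_l[\tau]+\zeta)$ has an exponential moment bounded uniformly over $K\ge K_0$. Also $b_l\le Y_l$.

Fix a route with injections $x[t]$. Let $N_j[t]$ be its traffic that has been injected but has not crossed its $j$th link $l$, with $N_0=0$. If that link offers the route $o[t]$, then

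$$N_j[t+1]\le\max\{N_j[t]-o[t],N_{j-1}[t]\}+x[t].$$

Iterating,

$$N_j[t]\le\max_{1\le s\le t}\Big\{N_{j-1}[s-1]+x[s-1]+\sum_{\tau=s}^{t-1}(x[\tau]-o[\tau])\Big\}.\tag{22}$$

For a route of inelastic flow $i$, the sum in (22) is at most $b_l[t]-\frac1R\sum_{\tau=s}^{t-1}I_l[\tau]$. Furthermore, $\sum_{\tau=s}^{t-1}I_l[\tau]\ge\zeta(t-s)-Y_l[t]-b_l[s]$. Hence

$$N_j[t]\le\hat A_i+2Y_l[t]+\max_{1\le s\le t}\{N_{j-1}[s-1]+Y_l[s]-\zeta(t-s)/R\}.$$

Bound the exponential of the maximum by a sum, whose weights decay geometrically in $t-s$. Hölder's inequality and induction on $j$ give the uniform exponential moment of $N$.

During $[s,t)$, link $l$ transmits at most $N[s]+\sum_{\tau=s}^{t-1}z_l[\tau]$ inelastic packets. Its elastic list therefore has length at most $p_l[t]+\max_{s\le t}N[s]$. For an elastic route, this length bounds the sum in (22). By induction, an elastic route of $H$ links holds at most

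$$H\Big(M+\max_{s\le t}\|p[s]\|+\max_{s\le t}N[s]\Big).$$

The mean of this quantity is $O(\sqrt t)$, because $\overline{\mathbb E}\|p\|^2$ and $\overline{\mathbb E}\,N^2$ are finite. ∎
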